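\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}

\title{The price of slow damping in systems with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We ask how far the rates of Csetnek and L\'aszl\'o for monotone equations can be improved by changing the coefficients of their second order system. Let $\beta(t)>0$ be the coefficient of the Newton type correction term and let $\tau(t)\to+\infty$ be its primitive. Whatever the other coefficients are, no prescribed residual rate faster than $1/\tau$ holds for all continuous monotone operators. Our main result concerns slow dampings such as $\alpha_0/t^q$, $q<1$. It assumes that $t\dot\beta/\beta$ is nonnegative and bounded and that the coefficient of the operator is eventually nonnegative. The Tikhonov parameter is an arbitrary continuous function. If such a system has residual $\Ob(1/\tau)$ for all continuous monotone operators with a zero, then $\limsup\tau(t)|A(x(t))|\ge1$ already for the equation $x-1=0$. Hence these systems never have the rate $o(1/\tau)$ of Fast OGDA, and without a Tikhonov term they do not even have the rate $\Ob(1/\tau)$. The constant $1$ is exact: for each such damping and each such $\beta$ we give coefficients for which $x(t)$ converges strongly to the minimal norm solution $x^*$ and $\tau(t)A(x(t))\to-x^*$. We also derive the corresponding constants for linearly constrained convex optimization.

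\section{Introduction}

This paper is about limits on the speed at which second order dynamical systems can solve
\begin{equation}\tag{ME}
Ax=0 .
\end{equation}
Here $A$ is a continuous monotone operator on a real Hilbert space $\Hs$. It is always assumed to have a zero, and $x^*$ denotes its zero of minimal norm.

Csetnek and L\'aszl\'o \cite{CL} proposed the system
\begin{equation}\label{CL}
\ddot x(t)+\frac{\alpha_0}{t^q}\dot x(t)+\beta_0t^q\frac{d}{dt}A(x(t))+\Big(1-\frac{\gamma_0}{t^s}\Big)A(x(t))+\frac{c}{t^{2q+s}}x(t)=0,
\end{equation}
where $q,s>0$ and $q+s<1$. For suitable constants they obtain strong convergence to $x^*$, a velocity of order $o(t^{-q})$, and a residual estimate whose best instance is $\|A(x(t))\|=\Ob(t^{-(1+5q)/3})$. Their benchmark is the Fast OGDA system of Bo\c t, Csetnek and Nguyen \cite{BCN},
\begin{equation}\label{OGDA}
\ddot x(t)+\frac{\alpha_0}{t}\dot x(t)+\beta(t)\frac{d}{dt}A(x(t))+\frac12\Big(\dot\beta(t)+\frac{\alpha_0}{t}\beta(t)\Big)A(x(t))=0 .
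\end{equation}
If $\beta$ is positive, nondecreasing and of class $C^1$, with $\sup_t t\dot\beta(t)/\beta(t)<\alpha_0-2$, then the trajectories of \eqref{OGDA} converge weakly and
\begin{equation}\label{littleo}
\|A(x(t))\|=o\Big(\frac1{t\beta(t)}\Big),\qquad \|\dot x(t)\|=o\Big(\frac1t\Big).
\end{equation}
It is observed in \cite{CL} that the rates of \eqref{CL} come close to \eqref{littleo} when $q$ is near $1$. The slow damping $\alpha_0/t^q$ and the special form of $\beta$ are both attributed there to technical needs of the proof. This suggests a question. If the slow damping is kept, can a better choice of the remaining coefficients close the gap?

To answer it we let all four coefficients be functions of time:
\begin{equation}\label{DS}\tag{DS}
\begin{cases}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\dfrac{d}{dt}A(x(t))+\gamma(t)A(x(t))+\epsilon(t)x(t)=0,\\
x(t_0)=u_0,\quad \dot x(t_0)=v_0 .
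\end{cases}
\end{equation}
Rates will be expressed through
\[
\tau(t):=e+\int_{t_0}^t\beta(u)\,du ,
\]
a quantity which is not affected by a rescaling of time. In the setting of \eqref{littleo} it has the order of $t\beta(t)$.

Let us review what is known. First order flows with Tikhonov regularization converge strongly under mild conditions \cite{CPS}, and they reach the residual $\Ob(1/\tau)$ for suitable parameters \cite{SPR,BN}. Bo\c t and Nguyen \cite{BN} transfer this to certain second order systems with damping $\alpha_0/t$. For the same damping and $\epsilon(t)=c/t^2$, Li and Xiao \cite{LX} obtain strong convergence and the residual $\Ob(1/\tau)$ for saddle point problems. They also show that this order is exact for their system when $x^*\ne0$. Zhang, Zhou and Zhang \cite{ZZZ} regularize \eqref{OGDA} with $\beta\equiv1$ and obtain, for Lipschitz operators, strong convergence together with the residual $o(1/t)$. Thus strong convergence by itself does not rule out the little-o rate.

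The sharpness results in \cite{SPR,LX} concern particular coefficients. Lower bounds for whole classes of methods are known in discrete time, through the polynomial method of Nemirovsky \cite{N} and the exact bound of Park and Ryu \cite{PR}. Theorem \ref{limit} below is a continuous time counterpart of these. Bounds of this type choose a new operator for each time horizon, so they do not distinguish $\Ob(1/\tau)$ from $o(1/\tau)$ along a fixed trajectory. Our main result makes this distinction, and we know of no earlier result which does so for general coefficients.

Our contributions are the following. In the last three items, $\alpha$ is a slow damping and $\beta$ obeys a growth condition, see (H$_\alpha$) and (H$_\beta$) below.
\begin{itemize}
\item For any coefficients, a residual rate $\rho$ valid for all operators satisfies $\liminf\tau\rho>0$ (Theorem \ref{limit}).
\item Let $\gamma$ be eventually nonnegative and $\epsilon$ arbitrary. If the residual is $\Ob(1/\tau)$ for all operators, then $\limsup\tau(t)\|A(x(t))\|\ge\|x^*\|$ for \emph{every} operator and every weakly convergent trajectory with velocity $o(\alpha(t))$. For $Ax=x-1$ no condition on the trajectory is needed (Theorem \ref{main}). So the gap cannot be closed. For power functions $\alpha,\beta$, the conditions of \cite{BCN} turn out to be necessary for \eqref{littleo} (Corollary \ref{cor}).
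\item One explicit choice of $\gamma$ and $\epsilon$ gives strong convergence and attains both lower bounds, including their constants (Theorem \ref{upper}).
\item For linearly constrained problems, the corresponding constants for the feasibility measure and the function values are $\|y^*\|$ and $\|y^*\|^2$, where $y^*$ is the multiplier of minimal norm (Theorem \ref{pd}).
\end{itemize}

\section{Lower bounds}

Throughout, $t_0>0$, the functions $\alpha,\gamma,\epsilon:[t_0,+\infty)\to\R$ are continuous, $\beta$ is positive and of class $C^1$, and $\tau(t)\to+\infty$. A \emph{trajectory} is a strong global solution in the sense of \cite{CL}: the functions $x$, $\dot x$ and $A\circ x$ are locally absolutely continuous and \eqref{DS} holds almost everywhere. For Lipschitz $A$ it exists and is unique, since \eqref{DS} is a first order system for $(x,\dot x+\beta A(x))$.

Where stated, we also assume:
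\begin{itemize}
\item[(H$_\alpha$)] $\alpha$ is positive and of class $C^1$, and $\frac{d}{dt}\frac1{\alpha(t)}\to0$ as $t\to+\infty$;
\item[(H$_\beta$)] there is $m\ge0$ such that $0\le t\dot\beta(t)\le m\beta(t)$ for all $t\ge t_0$.
\end{itemize}
The damping $\alpha_0/t^q$ satisfies (H$_\alpha$) exactly when $q<1$. By integrating $\frac d{dt}(1/\alpha)$ and $\frac{d}{dt}(t\beta)$, one sees that these assumptions imply
\begin{equation}\label{basic}
t\alpha(t)\to+\infty,\qquad \frac{c_1}{t}\le\frac{\beta(t)}{\tau(t)}\le\frac{c_2}{t},\qquad \tau(2t)\le\Delta\,\tau(t)
\end{equation}
for some constants $c_1,c_2>0$ and $\Delta\ge1$.

We call a continuous positive function $\rho$ with $\rho(t)\to0$ a \emph{rate} of \eqref{DS} if $\|A(x(t))\|=\Ob(\rho(t))$ for every Hilbert space, every continuous monotone $A$ with a zero, and every trajectory. The hidden constant may depend on all of these.

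Our test problems are the operators $z\mapsto\lambda(z-1)$ on $\Cx=\R^2$, where $\lambda\in\Cx$. They are monotone when $\re\lambda\ge0$. Let $x_\lambda$ be the corresponding solution of \eqref{DS} with $u_0=v_0=0$, and put
\[
F(t,\lambda):=1-x_\lambda(t).
\]
Then $F(t,\cdot)$ is entire, it is real on $\R$, and $F(t,0)=1$. The residual of $x_\lambda$ is $|\lambda F(t,\lambda)|$. We call a positive function $\rho$ a \emph{rotation bound} if, for some integer $k\ge1$,
\begin{equation}\label{rot}
|\omega F(t,i\omega)|\le\rho(t)(1+|\omega|)^k\qquad\text{for all }t\ge t_0,\ \omega\in\R .
\end{equation}
This is a residual estimate for plane rotations whose constant depends polynomially on the Lipschitz constant.

We need a crude estimate on bounded time intervals. Let $A$ be monotone, $u_0=v_0=0$ and $w=\dot x+\beta A(x)$. Use $A(x)=(w-\dot x)/\beta$ and $\langle\dot x,\frac d{dt}A(x)\rangle\ge0$, and apply Gronwall's lemma to $\|x\|^2+\|\dot x\|^2+\|w\|^2$. This gives
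\begin{equation}\label{ap1}
\|x(t)\|+\|\dot x(t)\|+\|A(x(t))\|\le K(t)\|A(0)\|,
\end{equation}
with a nondecreasing function $K\ge1$ that depends only on the coefficients. For a test problem with $\re\lambda<0$, the same computation contains the additional term $2\beta|\re\lambda|\,|\dot x|^2$. Writing $u^-=\max\{-u,0\}$, we therefore have
\begin{equation}\label{ap2}
|F(t,\lambda)|\le K(t)e^{\tau(t)(\re\lambda)^-}\qquad\text{for all }\lambda\in\Cx .
\end{equation}

The first lemma is a nonlinear version of the uniform boundedness principle.

\begin{lemma}\label{ub}
If $\rho$ is a rate, then $C\rho$ is a rotation bound for some $C>0$.
\end{lemma}

\begin{proof}
Define $P:\Cx\to\Cx$ by $P(0)=0$ and
\[
P(z)=i\phi(|z|)z+\psi(|z|)\frac z{|z|},\qquad \phi(r)=\min\{1,(3-r)^+\},\quad \psi(r)=3\min\{2,(r-1)^+\}.
\]
This map is bounded and Lipschitz, and $P(z)=iz$ for $|z|\le1$. In the polar frame, the symmetric part of its Jacobian has diagonal entries $\psi'\ge0$ and $\psi/r\ge0$, and off-diagonal entry $r\phi'/2$. The latter is nonzero only for $2<r<3$, where $\psi'\psi/r\ge9/2\ge r^2/4$. Hence $P$ is monotone.

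Suppose that no multiple of $\rho$ satisfies \eqref{rot} with $k=2$. For $n\ge1$ choose $T_n\ge t_0+n$ with $\rho\le4^{-n}$ on $[T_n,+\infty)$, and then $\delta_n>0$ with
\[
\delta_nK(T_n)<\min\Big\{2^{-n},\min_{[t_0,T_n]}\rho\Big\}.
\]
There is $\omega_n>0$ such that, with $z_n=\delta_n(1+\omega_n)^{-2}$, the inequality $z_n|\omega_nF(t,i\omega_n)|\ge2^n\rho(t)$ holds at some time. Let $t_n$ be the first such time. By \eqref{ap2} we have $t_n>T_n$, and $z_n|\omega_nF(t,i\omega_n)|\le2^{-n}$ on $[t_0,t_n]$.

Put $A_n(z)=2^{-n}P(2^n\omega_n(z-z_n))$, and let $x^{(n)}$ be its trajectory with zero initial data. By the last bound, $x^{(n)}=z_nx_{i\omega_n}$ on $[t_0,t_n]$. The direct sum $A=\bigoplus_nA_n$ on $\ell^2(\Cx)$ is monotone, bounded and uniformly continuous, and it vanishes at $(z_n)_n$. By \eqref{ap1},
\[
|x^{(n)}|+|\dot x^{(n)}|+|A_n(x^{(n)})|+\Big|\frac d{dt}A_n(x^{(n)})\Big|\le CK(t)z_n\omega_n(1+\omega_n)\le CK(t)2^{-n}.
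\]
So $x=(x^{(n)})_n$ is a trajectory for $A$. It satisfies $\|A(x(t_n))\|\ge2^n\rho(t_n)$, hence $\rho$ is not a rate.
\end{proof}

We use two classical facts about an entire function $\Phi$ of exponential type with $|\Phi|\le C$ on $i\R$. If $\limsup_{u\to+\infty}u^{-1}\ln|\Phi(-u)|\le h$, then $|\Phi(z)|\le Ce^{h|\re z|}$ for $\re z\le0$ \cite[Theorem 6.2.4]{Boas}. If the type of $\Phi$ is at most $h$, then $|\Phi'(0)|\le Ch$ (Bernstein's inequality, \cite[Theorem 11.1.2]{Boas}).

\begin{lemma}\label{prof}
If \eqref{rot} holds, then
\begin{equation}\label{disc}
|\lambda F(t,\lambda)|\le3^k\rho(t)e^{\tau(t)(\re\lambda)^-}\qquad\text{for }|\lambda|\le1 .
\end{equation}
Suppose also that $t_n\to+\infty$ and $3^k\rho(t_n)\tau(t_n)\le C_0$. Then a subsequence of the functions $z\mapsto F(t_n,z/\tau(t_n))$ converges locally uniformly to an entire function $\varphi$ with $\varphi(0)=1$, and
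\begin{equation}\label{type}
h:=\limsup_{u\to+\infty}\frac{\ln|\varphi(-u)|}{u}\in(0,1],\qquad |z\varphi(z)|\le C_0e^{h(\re z)^-}\quad\text{for all }z\in\Cx .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ap2}, $\lambda F(t,\lambda)(1+\lambda)^{-k}$ is bounded on the right half plane, and $\lambda F(t,\lambda)e^{\tau(t)\lambda}(1-\lambda)^{-k}$ is bounded on the left one. On $i\R$ both have modulus at most $2^{k/2}\rho(t)$. The maximum principle for half planes gives \eqref{disc}.

By \eqref{disc}, the maximum principle and Montel's theorem, a limit $\varphi$ exists, and $|z\varphi(z)|\le C_0e^{(\re z)^-}$. Thus $h\le1$. The first fact above gives the bound in \eqref{type}, with $\max\{h,0\}$ in place of $h$. If $h\le0$, then $z\varphi(z)$ is bounded and hence constant, which contradicts $\varphi(0)=1$.
\end{proof}

\begin{theorem}\label{limit}
Every rotation bound satisfies $\liminf_{t\to+\infty}\tau(t)\rho(t)\ge2$. Every rate of \eqref{DS} satisfies $\liminf_{t\to+\infty}\tau(t)\rho(t)>0$.
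\end{theorem}

\begin{proof}
Let $\rho$ be a rotation bound, let $t_n\to+\infty$ with $\tau(t_n)\rho(t_n)\to C<+\infty$, and let $\varphi$ be as in Lemma \ref{prof}. The function $\Phi(z)=z\varphi(z)e^{z/2}$ has type at most $1/2$, and $|\Phi|\le C$ on $i\R$ by \eqref{rot}. Hence $1=\Phi'(0)\le C/2$. The second statement follows from Lemma \ref{ub}.
\end{proof}

In particular, the little-o in the residual estimate \eqref{littleo} cannot be replaced by any explicit gain. The main result shows that slowly damped systems do not even reach the little-o.

\begin{theorem}\label{main}
Assume {\rm(H$_\alpha$)}, {\rm(H$_\beta$)} and $\gamma(t)\ge0$ for large $t$. Suppose that $1/\tau$ is a rate of \eqref{DS}, or merely that $C/\tau$ is a rotation bound for some $C>0$.
\begin{itemize}
\item[(i)] For $Ax=x-1$ on $\R$, every trajectory satisfies $\limsup_{t\to+\infty}\tau(t)|A(x(t))|\ge1$.
\item[(ii)] Let $A$ be any continuous monotone operator with a zero. Let $x$ be a trajectory which converges weakly to some $\bar x$ and satisfies $\|\dot x(t)\|=o(\alpha(t))$. Then
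\[
\limsup_{t\to+\infty}\tau(t)\,|\langle A(x(t)),p\rangle|\ge|\langle\bar x,p\rangle|\qquad\text{for all }p\in\Hs .
\]
In particular, $\limsup_{t\to+\infty}\tau(t)\|A(x(t))\|\ge\|x^*\|$.
\end{itemize}
\end{theorem}

The plan is as follows. A trajectory with a smaller residual would allow us to eliminate $\epsilon$ from the equation. We then study the non-monotone test problems $\lambda<0$. Comparing two of them shows that $F$ grows faster on the negative axis than \eqref{type} permits.

\begin{proof}
The last statement follows by taking $p=\bar x$. Indeed, if the upper limit is finite, then $\bar x$ is a zero of $A$, because the graph of $A$ is sequentially weak-strong closed \cite{BC}.

Suppose that (i) or (ii) fails. In case (i) put
\[
\xi=x,\qquad r=1-x,\qquad \zeta_0=\beta(1-\xi^2)/2 .
\]
In case (ii) normalize $\langle\bar x,p\rangle=1$ and put
\[
\xi=\langle x,p\rangle,\qquad r=-\langle A(x),p\rangle,\qquad \zeta_0=\beta\xi r .
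\]
In both cases there is $\kappa\in(0,1)$ such that, for almost all large $t$,
\begin{equation}\label{xi}
\ddot\xi+\alpha\dot\xi+\epsilon\xi=\beta\dot r+\gamma r,\qquad \xi\to1,\qquad \Big|\frac r\xi\Big|\le\frac\kappa\tau .
\end{equation}
Moreover,
\begin{equation}\label{zeta}
\zeta_0=\Ob(1/t),\qquad \beta\xi\dot r=\dot\zeta_0+o(\alpha/t).
\end{equation}
Indeed, $\dot\zeta_0-\beta\xi\dot r$ equals $\dot\beta(1-\xi^2)/2$ in case (i) and $\dot\beta\xi r+\beta r\dot\xi$ in case (ii). By \eqref{basic} we have $\beta r=\Ob(1/t)$ and $\dot\beta r=\Ob(t^{-2})=o(\alpha/t)$.

\medskip\noindent\emph{Step 1. Choice of the constants.}
By Lemmas \ref{ub} and \ref{prof} there is $C_0$ such that \eqref{disc} holds with $3^k\rho=C_0/\tau$. In particular,
\begin{equation}\label{grow}
|F(t,-\mu)|\le\frac{C_0}{\mu\tau(t)}\,e^{\mu\tau(t)}\qquad\text{for }0<\mu\le1 .
\end{equation}
Choose $\sigma_n\to+\infty$ such that $F(\sigma_n,z/\tau(\sigma_n))\to\varphi_0(z)$. By \eqref{type}, $\varphi_0$ is unbounded on the negative axis. Fix $M$ with
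\[
M\ge\max\{4\Delta,C_0\},\qquad \kappa_1:=\frac{\kappa M}{M-1}<1,\qquad |\varphi_0(-M)|>5 .
\]
Next fix $N>\Delta$ with
\begin{equation}\label{N}
(1-\kappa_1)\ln N>M(\Delta+3)+1 .
\end{equation}
Define $T_n$ by $\tau(T_n)=N\tau(\sigma_n)$. By \eqref{basic}, $2\sigma_n<T_n=\Ob(\sigma_n)$. After passing to a subsequence, $F(T_n,z/\tau(T_n))\to\varphi(z)$, where $\varphi$ and its number $h$ satisfy \eqref{type}. Finally, fix $\tilde M\ge\max\{8M,N\}$ with
\begin{equation}\label{Mt}
\ln|\varphi(-\tilde MN)|>\tilde M(hN-1).
\end{equation}

From now on $n$ is large and is dropped from the notation. We put
\[
I=[\sigma/2,T],\qquad \mu=M/\tau(\sigma),\qquad \tilde\mu=\tilde M/\tau(\sigma).
\]
The symbols $\Ob$ and $o$ refer to $n\to\infty$, uniformly on $I$, and they may depend on the constants just fixed. By \eqref{basic}, $\sigma\min_I\alpha\to+\infty$. Hence every term $\Ob(\sigma^{-2})$ is $o(\alpha/\sigma)$.

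\medskip\noindent\emph{Step 2. Elimination of the Tikhonov parameter.}
The real function $X=1-F(\cdot,-\mu)$ is $\Ob(1)$ by \eqref{grow}, and it solves
\[
\ddot X+\alpha\dot X+\epsilon X=\mu\beta\dot X+\mu\gamma(X-1).
\]
Put $U=X/\xi$, $W=\xi^2\dot U=\xi\dot X-X\dot\xi$, $G=\gamma\xi^2\ge0$ and $R=r/\xi$. Using \eqref{xi} we get
\[
\dot W+(\alpha-\mu\beta)W=G\Big((\mu-R)U-\frac\mu\xi\Big)-\beta\xi(\dot r-\mu\dot\xi)U .
\]
Note that $\mu\beta=\Ob(1/\sigma)$ and $\mu\dot\beta=\Ob(\sigma^{-2})$. By \eqref{zeta}, the function $\zeta=\zeta_0-\mu\beta\xi^2/2$ therefore satisfies
\[
\zeta=\Ob(1/\sigma),\qquad \beta\xi(\dot r-\mu\dot\xi)=\dot\zeta+o(\alpha/\sigma).
\]

Let $\chi$ solve $\dot\chi+\alpha\chi=-\dot\zeta$ with $\chi(\sigma/2)=0$. Then $\zeta_1=\chi+\zeta$ solves $\dot\zeta_1=\alpha(\zeta-\zeta_1)$, so $\zeta_1$ and $\chi$ are $\Ob(1/\sigma)$. Since $\chi=-\dot\zeta_1/\alpha$, assumption (H$_\alpha$) gives
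\[
\int_{\sigma/2}^t\chi=-\Big[\frac{\zeta_1}\alpha\Big]_{\sigma/2}^t+\int_{\sigma/2}^t\zeta_1\,\frac d{du}\Big(\frac1\alpha\Big)du=o(1).
\]
As $\xi=1+o(1)$ and $\int_I|\chi|=\Ob(1)$, it follows that
\[
J(t):=\frac1{\xi(t)}\exp\Big(-\int_{\sigma/2}^t\frac\chi{\xi^2}\Big)=1+o(1).
\]

Put $y=JX$ and $v=\xi^2\dot y$, so that $U=y/(J\xi)$ and $W=(v+\chi y)/(J\xi)$. Substitution in the equation for $W$ gives
\[
\dot v+\Big(\alpha-\mu\beta+\frac{2\chi}{\xi^2}\Big)v+\Big(\dot\chi+\alpha\chi+\frac{\chi^2}{\xi^2}-\mu\beta\chi\Big)y
=G\big((\mu-R)y-\mu J\big)-\big(\dot\zeta+o(\alpha/\sigma)\big)y .
\]
The terms containing $\dot\zeta$ cancel, and we arrive at
\begin{equation}\label{red}
\dot y=\frac v{\xi^2},\qquad \dot v+(\alpha+e_1)v=G\big((\mu-R)y-\mu J\big)+e_2y,\qquad e_1=\Ob(1/\sigma),\quad e_2=o(\alpha/\sigma).
\end{equation}
The same construction for $\tilde\mu$ gives functions $\tilde y,\tilde v,\tilde J,\tilde e_1,\tilde e_2$ which satisfy \eqref{red} with $\tilde\mu$ in place of $\mu$, and with the same $\xi$, $G$ and $R$.

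\medskip\noindent\emph{Step 3. Starting times and comparison functions.}
By the choice of $M$ we have $|y(\sigma)|\ge4$. Let $\sigma_0$ maximize
\[
t\mapsto|y(t)|+2\,\frac{t-\sigma}{\sigma}\max_I|y|
\]
on $[\sigma/2,\sigma]$. Then $\sigma_0>\sigma/2$, $|y(\sigma_0)|\ge4$ and $\frac d{dt}|y|(\sigma_0)\ge-\Ob(1/\sigma)$. Since $\tilde y=\Ob(1)$, the mean value theorem gives $\sigma_1\in[\sigma,2\sigma]$ with $\tilde v(\sigma_1)=\Ob(1/\sigma)$.

Define $\ell=0$ on $[\sigma_0,\sigma_1]$, and on $[\sigma_1,T]$ define $\ell$ and $L$ by
\begin{equation}\label{ell}
\dot\ell+\alpha\ell+\frac{\tilde\mu}2\ell^2=G,\qquad \ell(\sigma_1)=0,\qquad L(t)=\int_{\sigma_1}^t\frac\ell{\xi^2}.
\end{equation}
Since $G\ge0$, the solution exists on the whole interval and is nonnegative. On $[\sigma_0,\sigma_1]$ the differential equation holds with $\le$ in place of $=$.

To absorb error terms we use solutions of
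\begin{equation}\label{eta}
\dot\eta+\alpha\eta=\delta_n\alpha/\sigma,\qquad \eta(\sigma_i)=C_1/\sigma,
\end{equation}
where $i\in\{0,1\}$, $C_1$ is a large constant and $\delta_n\downarrow0$. They satisfy $0<\eta\le C_1/\sigma$ and
\[
\int_{\sigma_i}^T\eta\le\frac{\delta_nT}\sigma+\frac{C_1}{\sigma\min_I\alpha}=o(1).
\]
We let $\delta_n$ tend to zero so slowly that $\delta_n\alpha/\sigma$ dominates the sum of the terms $o(\alpha/\sigma)$ met below. The bounds for these terms do not depend on $\delta_n$.

\medskip\noindent\emph{Step 4. A lower estimate at $-\mu$.}
We claim that
\begin{equation}\label{low}
\ln|F(t,-\mu)|\ge\int_{\sigma_1}^t\Big(\mu-\frac\kappa\tau\Big)dL\qquad\text{for all }t\in[\sigma_1,T].
\end{equation}
Put $\theta=\mu-\kappa/\tau$. Since $M\ge4\Delta$, on $I$ we have $|R|\le\kappa/\tau\le\mu/4$ and $\dot\theta/\theta=\Ob(1/\sigma)$.

Let $Y=|y|-2$, so that $Y(\sigma_0)\ge2$. Work on the maximal interval starting at $\sigma_0$ on which $Y\ge1$, and put $Z=\xi^2\dot Y/Y$. Since $2(\mu-R)\ge\mu J$, system \eqref{red} gives
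\[
\dot Z+(\alpha+e_1)Z+Z^2/\xi^2\ge\theta G-3|e_2| .
\]
Using $e_1Z\le(Z^2+e_1^2)/2$, we deduce
\[
\dot Z+\alpha Z+2Z^2\ge\theta G-o(\alpha/\sigma).
\]
Take $\eta$ from \eqref{eta} with $i=0$, and put $Z_-=\theta\ell-\eta$. If $C_1$ is large, then $Z_-(\sigma_0)\le Z(\sigma_0)$. By \eqref{ell} and $\tilde\mu/2\ge4\theta$,
\[
\dot Z_-+\alpha Z_-+2Z_-^2\le\theta G-2\theta^2\ell^2+\dot\theta\ell+2\eta^2-\frac{\delta_n\alpha}\sigma
\le\theta G+\Ob(\sigma^{-2})-\frac{\delta_n\alpha}\sigma .
\]
The comparison principle yields $Z\ge Z_-$. Consequently
\[
Y(t)\ge2\exp\Big(\int_{\sigma_0}^t\frac{\theta\ell}{\xi^2}-o(1)\Big)>1,
\]
and the maximal interval is $[\sigma_0,T]$. Since $|F(t,-\mu)|\ge|y|/J-1\ge Y/J$, this proves \eqref{low}.

We now compare \eqref{low} with \eqref{grow}. For $t\ge\sigma_1$ we have $\ln|F(t,-\mu)|\le\mu\tau(t)$ and $\theta\ge\mu(1-1/M)$. Hence $L(t)\le\frac M{M-1}\tau(t)$. An integration by parts gives
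\[
\kappa\int_{\sigma_1}^T\frac{dL}\tau=\kappa\frac{L(T)}{\tau(T)}+\kappa\int_{\sigma_1}^T\frac{L\dot\tau}{\tau^2}\le\kappa_1(1+\ln N).
\]
Using \eqref{low} once more, we obtain
\begin{equation}\label{low2}
\ln|F(T,-\mu)|\ge M\frac{L(T)}{\tau(\sigma)}-\kappa_1(1+\ln N).
\end{equation}

\medskip\noindent\emph{Step 5. An upper estimate at $-\tilde\mu$.}
Put $\tilde Y=|\tilde y|+2$, $\tilde V=|\tilde v|$ and $\tilde\theta=(\tilde M+1)/\tau(\sigma)$. Almost everywhere on $[\sigma_1,T]$, system \eqref{red} gives
\begin{equation}\label{coop}
\frac{d\tilde Y}{dt}\le\frac{\tilde V}{\xi^2},\qquad \frac{d\tilde V}{dt}\le-(\alpha+\tilde e_1)\tilde V+(\tilde\theta G+|\tilde e_2|)\tilde Y .
\end{equation}
Take $\eta$ from \eqref{eta} with $i=1$, and put $Z_+=\tilde\theta\ell+\eta$. We have
\[
\tilde e_1Z_++\frac{Z_+^2}{\xi^2}\ge\frac{Z_+^2}2-\Ob(\sigma^{-2})\ge\tilde\theta\,\frac{\tilde\mu}2\ell^2-\Ob(\sigma^{-2}).
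\]
Together with \eqref{ell} and \eqref{eta}, this implies
\[
\dot Z_++(\alpha+\tilde e_1)Z_++Z_+^2/\xi^2\ge\tilde\theta G+|\tilde e_2| .
\]
Thus $Y_+=\tilde Y(\sigma_1)\exp\int_{\sigma_1}^tZ_+/\xi^2$ and $V_+=Z_+Y_+$ satisfy the reverse of the inequalities \eqref{coop}. Also $V_+(\sigma_1)\ge\tilde V(\sigma_1)$ if $C_1$ is large. The linear system in \eqref{coop} has nonnegative off-diagonal coefficients, so $\tilde Y\le Y_+$. Therefore
\[
\tilde Y(T)\le\tilde Y(\sigma_1)\exp\big(\tilde\theta L(T)+o(1)\big).
\]
Now $|F(T,-\tilde\mu)|\le2\tilde Y(T)$, and $\tilde Y(\sigma_1)\le5e^{\tilde M\Delta}$ by \eqref{grow}. Since $F(T,-\tilde\mu)\to\varphi(-\tilde MN)$, inequality \eqref{Mt} gives
\[
\tilde M(hN-1)\le\ln|F(T,-\tilde\mu)|\le3+\tilde M\Delta+(\tilde M+1)\frac{L(T)}{\tau(\sigma)} .
\]
As $hN\le\tilde M$, we conclude that
\begin{equation}\label{LT}
\frac{L(T)}{\tau(\sigma)}\ge hN-\Delta-3 .
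\end{equation}

\medskip\noindent\emph{Step 6. Conclusion.}
Insert \eqref{LT} in \eqref{low2} and let $n\to\infty$. This gives
\[
\ln|\varphi(-MN)|\ge hMN-M(\Delta+3)-\kappa_1(1+\ln N).
\]
On the other hand, \eqref{type} and $M\ge C_0$ give $\ln|\varphi(-MN)|\le hMN-\ln N$. These two inequalities contradict \eqref{N}.
\end{proof}

\begin{corollary}\label{cor}
Consider the systems \eqref{DS} in which $\gamma$ is eventually nonnegative.
\begin{itemize}
\item[(i)] Under {\rm(H$_\alpha$)} and {\rm(H$_\beta$)}, there are a continuous monotone operator with a zero and a trajectory whose residual is not $o(1/\tau)$. If in addition $\epsilon\equiv0$, then $1/\tau$ is not a rate.
\item[(ii)] Let $\alpha(t)=\alpha_0t^{-q}$ and $\beta(t)=\beta_0t^m$, where $\alpha_0,\beta_0>0$, $q\in\R$ and $m\ge0$. One can choose $\gamma$ and $\epsilon$ so that both estimates \eqref{littleo} hold for all operators and all trajectories if and only if $q=1$ and $\alpha_0>m+2$.
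\end{itemize}
\end{corollary}

\begin{proof}
(i) If all residuals were $o(1/\tau)$, then $1/\tau$ would be a rate, and Theorem \ref{main}(i) would be violated. If $\epsilon\equiv0$, then $x\equiv1$ is a trajectory for $Ax=x-1$, so the conclusion of Theorem \ref{main}(i) fails.

(ii) Sufficiency is the result of \cite{BCN} recalled in the introduction. The case $q<1$ is excluded by (i). For $Az=iz$ on $\Cx$, two complex linearly independent trajectories have a Wronskian of modulus $C\exp(-\int_{t_0}^t\alpha)$ with $C>0$. By \eqref{littleo} this is $o(t^{-m-2})$. This excludes $q>1$, and also $q=1$ with $\alpha_0\le m+2$.
\end{proof}

\section{Convergence analysis of an optimal system}

We now show that the constants $2$ in Theorem \ref{limit} and $1$ in Theorem \ref{main} are attained by a single system. As in \cite[Section 3]{BN}, we obtain it by differentiating a first order Tikhonov flow. An energy similar to the one below is used in \cite{LX}. The logarithmic correction in $d$ is what gives the exact constants.

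\begin{theorem}\label{upper}
Assume {\rm(H$_\alpha$)} and {\rm(H$_\beta$)}, and put
\begin{equation}\label{coef}
d=\Big(1+\frac1{\ln\tau}\Big)\frac\beta\tau,\qquad \gamma=\dot\beta+(\alpha-d)\beta,\qquad \epsilon=\dot d+(\alpha-d)d .
\end{equation}
Then $\gamma\sim\alpha\beta$ and $\epsilon\sim\alpha\beta/\tau$ as $t\to+\infty$, so both are eventually positive. For every continuous monotone $A$ with a zero, every trajectory has the following properties.
\begin{itemize}
\item[(i)] With $D=\|x^*\|+\|u_0\|+\|v_0\|+\|A(u_0)\|$ and a constant $C$ depending only on the coefficients,
\[
\tau(t)\|A(x(t))\|\le2\|x^*\|+\frac{CD}{\sqrt{\ln\tau(t)}}\qquad\text{for all }t\ge t_0 .
\]
\item[(ii)] $x(t)\to x^*$, $\tau(t)A(x(t))\to-x^*$ and $t\dot x(t)\to0$ strongly as $t\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{basic}, $d$ has the exact order $1/t$, $\dot d=\Ob(t^{-2})$ and $t\alpha\to+\infty$. This gives the asymptotics of $\gamma$ and $\epsilon$.

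With \eqref{coef}, system \eqref{DS} says that $w=\dot x+\beta A(x)+dx$ solves $\dot w+(\alpha-d)w=0$. Take $\tau\in[e,+\infty)$ as the new time, denote its derivative by a prime, and put $\delta=1/\ln\tau\le1$ and $g=w/\beta$. Then
\begin{equation}\label{first}
x'+A(x)+\frac{1+\delta}\tau x=g .
\end{equation}
By (H$_\alpha$), the function $(1+\alpha)\exp(-\int\alpha)$ decays faster than every power of $t$, whereas $\tau$ and $\exp\int d$ grow polynomially. Hence $\|g\|+\|g'\|\le CD\tau^{-3}$. Monotonicity gives
\[
\|x-x^*\|'\le\frac{1+\delta}\tau\big(\|x^*\|-\|x-x^*\|\big)+\|g\|,
\]
so $\|x\|\le CD$.

Consider the energy
\[
E=\tau^2\|x'\|^2-(1+\delta+\delta^2)\|x\|^2 .
\]
Differentiate \eqref{first}, and use $\delta'=-\delta^2/\tau$ and $\langle x',A(x)'\rangle\ge0$. Almost everywhere we get
\[
E'\le-2\delta\tau\|x'\|^2+\frac{\delta^2+2\delta^3}\tau\|x\|^2+2\tau^2\langle x',g'\rangle .
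\]
Since $2\tau^2\langle x',g'\rangle\le\delta\tau\|x'\|^2+\tau^3\|g'\|^2/\delta$, it follows that
\[
(E\ln\tau)'\le-\frac{1-\delta^2}\tau\|x\|^2+\tau^3(\ln\tau)^2\|g'\|^2 .
\]
Integration yields
\[
E\le CD^2\delta-Q,\qquad Q(\tau):=\frac1{\ln\tau}\int_e^\tau(1-\delta(u)^2)\|x(u)\|^2\,\frac{du}u\ge0 .
\]
In particular $\tau\|x'\|\le CD$. By \eqref{first} and $\langle A(x),x-x^*\rangle\ge0$,
\begin{align*}
E&\ge\tau^2\|A(x)\|^2+2(1+\delta)\tau\langle A(x),x\rangle+\delta\|x\|^2-CD^2\tau^{-2}\\
&\ge\|\tau A(x)+(1+\delta)x^*\|^2-(1+\delta)^2\|x^*\|^2-CD^2\tau^{-2}.
\end{align*}
Therefore
\begin{equation}\label{fin}
\|\tau A(x)+(1+\delta)x^*\|^2\le\|x^*\|^2-Q+CD^2\delta ,
\end{equation}
which implies (i).

By (i), all weak sequential cluster points of $x$ are zeros of $A$. Hence $\liminf\|x\|\ge\|x^*\|$, and so $\liminf Q\ge\|x^*\|^2$. Now \eqref{fin} gives $\tau A(x)\to-x^*$. By \eqref{first}, $(\tau x)'=\tau x'+x\to x^*$. Integrating, we get $x\to x^*$, and then $\tau x'\to0$. Finally $t\dot x=(t\beta/\tau)\,\tau x'\to0$ by \eqref{basic}.
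\end{proof}

\begin{remark}
Statement (i) provides a rotation bound $(2+o(1))/\tau$, and (ii) gives equality in Theorem \ref{main}. With the damping and the correction term of \eqref{CL} we obtain
\[
t^{1+q}\|A(x(t))\|\to\frac{1+q}{\beta_0}\|x^*\| .
\]
So a change of $\gamma$ and $\epsilon$ raises the exponent $(1+5q)/3$ of \cite{CL} to $1+q$. Among systems with eventually nonnegative $\gamma$, neither this exponent nor this constant can be improved for all operators. Of the two restrictions described as technical in \cite{CL}, the one on $\beta$ can be removed, whereas the slow damping has a real cost.
\end{remark}

\section{Application to linearly constrained convex optimization}

Let $f:\Hs\to\R$ be convex and of class $C^1$, let $B:\Hs\to\mathcal G$ be a bounded linear operator between real Hilbert spaces, and let $b\in\mathcal G$. The optimality conditions of
\begin{equation}\tag{P}
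\min f(x)\quad\text{subject to}\quad Bx=b
\end{equation}
form a monotone equation with the operator
\[
A(x,y)=(\nabla f(x)+B^*y,\ b-Bx).
\]
We assume that $A$ has a zero. Its zero set is the product of the set of solutions and the set of multipliers. Let $(x^*,y^*)$ be its element of minimal norm, and put $f^*=f(x^*)$.

For this operator, \eqref{DS} is the primal-dual system of \cite[Section 3]{CL} with general coefficients. The plane rotations in \eqref{rot} belong to this class: they correspond to $f=0$ on $\R$ with the constraint $\omega x=\omega$. Hence the hypothesis of part (ii) below involves only problems of the form (P).

\begin{theorem}\label{pd}
Assume {\rm(H$_\alpha$)} and {\rm(H$_\beta$)}, and let $z=(x,y)$ be a trajectory of the primal-dual system.
\begin{itemize}
\item[(i)] For the coefficients \eqref{coef}, $z(t)\to(x^*,y^*)$ strongly, and
\[
\tau(t)(Bx(t)-b)\to y^*,\qquad \tau(t)\big(f(x(t))-f^*\big)\to-\|y^*\|^2 .
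\]
\item[(ii)] Let $\gamma$ be eventually nonnegative, let $\epsilon$ be arbitrary, and suppose that $C/\tau$ is a rotation bound for some $C>0$. If $z$ converges strongly, $\|\dot z(t)\|=o(\alpha(t))$ and $\|A(z(t))\|=\Ob(1/\tau(t))$, then
\[
\limsup_{t\to+\infty}\tau(t)\|Bx(t)-b\|\ge\|y^*\|,\qquad \limsup_{t\to+\infty}\tau(t)|f(x(t))-f^*|\ge\|y^*\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $z$ converges strongly to a zero $\bar z=(\bar x,\bar y)$ of $A$, and the residual is $\Ob(1/\tau)$. In case (i) this follows from Theorem \ref{upper}. Since $\nabla f(\bar x)=-B^*\bar y$, convexity gives
\begin{equation}\label{gap}
0\le f(x)-f^*+\langle\bar y,Bx-b\rangle\le\langle\nabla f(x)-\nabla f(\bar x),x-\bar x\rangle=\langle A(z),z-\bar z\rangle=o(1/\tau).
\end{equation}
Statement (i) follows from Theorem \ref{upper}(ii) and \eqref{gap}.

For (ii), apply Theorem \ref{main}(ii) with $p=(0,\bar y)$. It gives $\limsup\tau|\langle\bar y,Bx-b\rangle|\ge\|\bar y\|^2$. Both bounds now follow from the Cauchy--Schwarz inequality, \eqref{gap} and $\|\bar y\|\ge\|y^*\|$.
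\end{proof}

\begin{remark}
Two limitations should be noted. First, the sign of $\gamma$ is used in \eqref{ell}, and we do not know whether Theorem \ref{main} holds when $\gamma$ keeps changing sign. Second, the operator built in Lemma \ref{ub} is uniformly continuous but need not be Lipschitz. For estimates claimed only for Lipschitz operators, our lower bounds apply through \eqref{rot}, that is, when the constant depends at most polynomially on the Lipschitz constant.
\end{remark}

\end{document}
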